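# Searching for Arms at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fershtman and Pavan show that an index policy is optimal for a decision maker who can search for new arms, when the horizon is infinite and discounting is geometric. This paper strengthens that conclusion for problems with finitely many types of arms, bounded payoffs, and exponential tails for durations and numbers of discoveries. For every discount factor $\delta\in(0,1]$ and every horizon $T$, no policy beats the index policy by more than $K\delta^T$. The constant $K$ does not depend on $\delta$, on $T$, or on the initial set of arms. Hence one index policy is within $K$ of optimal for all nonincreasing discount sequences at once. Any arm may generate new arms, and no stability or nondegeneracy condition is needed. With countably many types the result is false.

## Motivation

A firm that both evaluates candidates and looks for new ones has a simple optimal rule: give each activity an index and choose the highest (Fershtman and Pavan, 2019, Theorem 1). The rule is optimal for one particular weighting of the future.

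The firm may instead face a deadline, discount hyperbolically, or not know how long it will operate. The index theorem does not say how the rule performs then. Search is an investment, so there is a risk that the rule builds up more and more investments that never pay off in time.

### This Paper

I show that, with finitely many types and light tails, this risk is bounded. At every date, the index policy trails the best policy *designed for that date* by at most a fixed number of periods' payoffs. The number is the same however patient the decision maker is and however many arms she starts with. The index theorem for this class is the case $\delta<1$, $T\to\infty$.

### Difficulties

1. The set of arms can grow without bound, so the theory of finite Markov decision processes does not apply.
2. Discovery can be *critical*: a group of types may exactly replace itself on average. The time needed to exhaust the group then has infinite mean.
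3. At criticality, the optimal payoff can differ from its linear trend by order $\sqrt T$. Comparison with the optimal long-run average therefore cannot prove the theorem.
4. Critical groups can feed one another. This produces further fractional powers of the horizon, whose signs must be controlled.

### Literature

- **Bandits with a changing set of arms.** The index theorem of Gittins and Jones (1974) was extended to arriving and branching arms by Whittle (1981), Weiss (1988) and Keller and Oldale (2003). Fershtman and Pavan (2019, 2025) treat history-dependent search, and Zhang (2026) treats nested search. The model below is that of Weiss. Step 1 of the proof adapts the elimination argument of Tsitsiklis (1994).
- **Patient decision makers.** For a fixed finite decision process, bounded finite-horizon loss follows from Blackwell (1962) and Brown (1965). Katehakis and Rothblum (1996) expand the indexes of a fixed set of arms near $\delta=1$. The closest work I know is Lai and Ying (1988), who study the patient limit for arriving arms under conditions on the load.
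- **Other time preferences.** Exact index optimality essentially requires geometric discounting (Berry and Fristedt, 1985). Goel, Khanna and Null (2009) and Guha and Munagala (2013) obtain constant-factor guarantees at finite horizons, for a fixed set of Bayesian arms.
- **Fractional expansions.** Bewley and Kohlberg (1976) use them for discounted values. The exponents $2^{-k}$ are known from Foster and Ney (1976) and Banderier and Drmota (2015). Lemma 7 is a version of that fact, and Lemma 5 is a version of Darboux's method.

To my knowledge, the new contribution is a bound that holds at every reproduction rate and is uniform in the discount factor and the initial set. Its main ingredient is the sign property in Lemma 4.

### Plan

Sections 1–3 give the model, the theorem and the dynamics of payoffs. Section 4 proves the theorem. Sections 5 and 6 discuss applications and the role of finiteness. The Appendix contains the remaining proofs.

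## 1. Model

### Environment

Time is discrete. There are $m$ types of arms. The decision maker (DM) holds a finite set of arms and pulls one at a time. A pull of type $j$ draws an outcome from a law $H_j$, independently of the past. The outcome consists of:

- a duration $d\ge1$, during which the pull cannot be interrupted;
- a net payoff, of either sign, for each of the $d$ periods;
- numbers $N_1,\dots,N_m$ of arms of each type, which replace the pulled arm when the pull ends.

These components may be correlated. Arms that are not pulled do not change.

**Assumption A.** The number of types is finite, per-period payoffs are bounded in absolute value by $\bar r$, and $d+\sum_kN_k$ has a finite exponential moment under each $H_j$.

Assumption A is maintained except in Section 6.

### Physical Arms and Search Technology

A type plays the role of a *state* in Fershtman and Pavan. A physical arm is replaced by one arm, in its new state. A search arm pays minus the search cost. It is replaced by a search arm in its new state, together with the arms found.

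Their model is thus covered when it has finitely many states and satisfies the bounds in Assumption A. Several search arms, lengthy pulls, and referrals from physical arms are also allowed.

### States and Policies

The initial set is any finite set containing a *permanent* arm, meaning one whose replacements always include its own type. An example is the opt-out arm, which pays zero. Some pull is therefore always possible.

A policy $\chi$ may depend on the whole history and may randomize. With $r_t$ the payoff in period $t$, write
$$U^\delta_T(\chi)=\mathbb E^\chi\sum_{t<T}\delta^tr_t .$$

## 2. Optimal Policy

### Indexes

A *plan* for an arm pulls that arm first and then pulls only its descendants. It stops at a time $\tau\le\infty$, at the end of a pull. For $\delta<1$, the index of type $j$ is
$$G_j(\delta)=\sup_{\text{plans}}\frac{\mathbb E\sum_{t<\tau}\delta^tr_t}{\mathbb E\sum_{t<\tau}\delta^t}. \tag{1}$$
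This is the Gittins index for a physical arm and the Fershtman–Pavan index for a search arm.

By Lemma 3, the ranking of types by index, including ties, is the same for all $\delta$ close to 1. Call it the *patient ranking*, and use it at $\delta=1$.

### Optimality of the Index Policy

**Definition.** A *$\delta$-index policy* always pulls an available arm that is highest in the ranking for $\delta$. Ties may be broken in any way.

**Theorem 1.** *Under Assumption A there is a constant $K$, depending only on $H_1,\dots,H_m$, with the following property. For every $\delta\in(0,1]$, every horizon $T\ge1$, every initial set, every $\delta$-index policy $\chi^*$ and every policy $\chi$,*
$$U^\delta_T(\chi)-U^\delta_T(\chi^*)\le K\delta^T .$$

### Implications

The competitor may be tailored to $T$, whereas the index policy does not use $T$. Infinite-horizon optimality alone gives the bound $2\bar r\delta^T/(1-\delta)$, which diverges as $\delta\to1$.

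The constant cannot be zero in general. Take the opt-out arm and an arm that pays $-1$, then $2$, and then disappears. The $1$-index policy loses 1 at $T=1$. I do not give an explicit value for $K$.

## 3. Dynamics

Fix the initial set. Let $V(\delta)$ be the optimal infinite-horizon value, and let $V_T$ be the optimal undiscounted value over $T$ periods. The first determines the second up to a bounded error.

**Corollary 1.** *There are coefficients $v_a$, indexed by the multiples $a$ of $2^{-m}$ in $(0,1]$, such that, as $\delta\uparrow1$ and $T\to\infty$,*
$$V(\delta)=\sum_av_a(1-\delta)^{-a}+O(1),\qquad V_T=\sum_a\frac{v_a\,T^a}{\Gamma(1+a)}+O(1).$$

**Example: referrals.** All pulls last one period. A contact pays 1 and is replaced by zero or two contacts, with equal probability. A permanent search arm costs $c>0$ and finds one contact. The DM starts with the search arm alone.

The time needed to exhaust one contact has generating function $y$, where $y=\delta(1+y^2)/2$. Hence $\delta y=1-\sqrt{1-\delta^2}$. The search index and the optimal value are
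$$G(\delta)=1-(1+c)\sqrt{\frac{1-\delta}{1+\delta}},\qquad V_T=T-(1+c)\sqrt{2T/\pi}+O(1).$$

Now add a second search arm with cost $c'>c$. Both search indexes tend to 1, and using either arm attains the optimal long-run average. Yet using the second loses $(c'-c)\sqrt{2T/\pi}+O(1)$. This is why the theorem uses the limit of the rankings and not the limits of the indexes.

## 4. Proof of Main Theorem

### Road Map

1. Turn an arbitrary policy into a priority policy, promoting one type at a time. Each promotion can only postpone pulls of lower-ranked types.
2. Expand the discounted loss from such pulls near $\delta=1$, and determine the sign of the leading correction.
3. Deduce that postponement also helps at a finite horizon, up to errors whose sum is bounded.
4. Add up over the types.

### Step 1: Blocks and Promotion

Fix a labeling of the types. A policy is *$i$-ordered* if, whenever a type below $i$ is available, it pulls the smallest available type. Every policy is 1-ordered. All $m$-ordered policies generate the same law of payoffs.

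For $j\ge i$, an *$(i,j)$-block* pulls an arm of type $j$. It then pulls that arm's available descendants of types below $i$, smallest type first, until none is left. Let $\tau_{ij}\le\infty$ be its length, and define
$$L_{ij}(z)=\mathbb E\sum_{t<\tau_{ij}}z^t,\qquad R_{ij}(z)=\mathbb E\sum_{t<\tau_{ij}}z^tr_t .$$

For $j>i$, an $(i+1,j)$-block is an $(i,j)$-block followed by some number of $(i,i)$-blocks. Let $W_{ij}(z)$ be the expected sum of $z^t$ over the starting times of the latter. Then
$$L_{i+1,j}=L_{ij}+W_{ij}L_{ii},\qquad R_{i+1,j}=R_{ij}+W_{ij}R_{ii}. \tag{2}$$

An $i$-ordered policy first exhausts the types below $i$. The law of this opening phase does not depend on the policy. If the phase ends, the policy then runs $(i,j_b)$-blocks starting at times $t_0<t_1<\cdots$.

**Lemma 1.** *For every $i$-ordered policy $\chi$ there is an $(i+1)$-ordered policy $\chi'$, coupled with it as follows.*

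*(a) The $k$-th pull of a type $j>i$ by $\chi'$, if it occurs, is of the same arm as the $k$-th such pull by $\chi$, and it starts no earlier.*

*(b) Suppose types are labeled from highest to lowest rank and $\chi$ is an index policy. Then so is $\chi'$. The two policies pull the same arms ranked strictly lower than $i$, at the same times.*

Now let $\delta<1$ and label the types so that $G_1(\delta)\ge\dots\ge G_m(\delta)$. Define the *loss* of a block by
$$P_{ij}(\delta)=G_i(\delta)L_{ij}(\delta)-R_{ij}(\delta).$$
Subtract $G_i(\delta)$ from every period's payoff and sum block by block. For every $i$-ordered policy, this gives
$$U^\delta_\infty(\chi)=Z-\mathbb E^\chi\sum_b\delta^{t_b}P_{ij_b}(\delta), \tag{3}$$
where $Z$ does not depend on $\chi$. The classical theorem follows.

**Lemma 2.** *For $\delta<1$ and this labeling, $P_{ij}(\delta)\ge0$ and $P_{ii}(\delta)=0$. Every $\delta$-index policy maximizes $U^\delta_\infty$.*

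### Step 2: Losses of a Patient DM

Write $s=1-z$ and $\eta=2^{-m}$. For $\gamma\in\{1,\frac12,\dots,\eta\}$, let $\mathcal K_\gamma$ be the field of functions that equal a convergent real Laurent series in $s^\gamma$ for real $z<1$ near 1. Only finitely many negative powers are allowed.

These fields are nested, and the largest is $\mathcal K=\mathcal K_\eta$. A nonzero element has constant sign near 1. For $n\ge1$, put
$$\varepsilon_\gamma(n)=\begin{cases}n^{-\gamma},&0\le\gamma<1,\\ n^{-1-\eta},&\gamma=1.\end{cases}$$

**Lemma 3.** *For any labeling, the following hold.*

*(a) $L_{ij},R_{ij}\in\mathcal K$, and $L_{ij}$ is asymptotic to a positive multiple of $s^{\gamma_{ij}-1}$, for some $\gamma_{ij}\in\{0\}\cup\{1,\frac12,\dots,\eta\}$. Also $\gamma_{1j}=1$.*

*(b) If $\gamma_{ij}>0$, then $L_{ij},R_{ij}\in\mathcal K_{\gamma_{ij}}$.*

*(c) $\Pr(\tau_{ij}\ge n)=O(\varepsilon_{\gamma_{ij}}(n))$. If $\gamma_{ij}<1$, then also $\varepsilon_{\gamma_{ij}}(n)=O(\Pr(\tau_{ij}\ge n))$.*

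*(d) Each index $G_j$ belongs to $\mathcal K$. In particular, the ranking is constant near 1.*

From now on, label the types according to the patient ranking. Near 1 we have $G_i=R_{ii}/L_{ii}$, so (2) gives
$$P_{i+1,j}=P_{ij}-(G_i-G_{i+1})L_{i+1,j}\qquad(j>i). \tag{4}$$
This identity has three consequences.

- We have $0\le P_{ij}\le P_{1j}=O(1)$. Being in $\mathcal K$, the loss $P_{ij}$ has a finite limit, denoted $P_{ij}(1)$.
- If $j$ is tied with $i$, then $P_{ij}=P_{jj}=0$.
- Taking $j=i+1$,
$$G_i-G_{i+1}=P_{i,i+1}/L_{i+1,i+1}. \tag{5}$$

The next lemma says that a loss either converges quickly, relative to the tail of its block, or converges from below.

**Lemma 4.** *Let $\gamma=\gamma_{ij}$ and $c=P_{ij}(1)$. One of the following holds:*

*(i) $P_{ij}=c+O(s^\gamma)$;*

*(ii) $P_{ij}=c-bs^{a}(1+o(1))$, with $c>0$, $b>0$ and $0<a<\gamma$.*

*Proof.* If $\gamma=0$, then (i) holds. Let $\gamma>0$, and let $k\le i$ be the largest label with $\gamma_{kk}\ge\gamma$. It exists because $\gamma_{11}=1$. Put $D=(G_k-G_i)L_{ij}\ge0$. By (5),
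$$D=\sum_{l=k+1}^{i}P_{l-1,l}\,\frac{L_{ij}}{L_{ll}} .$$
Each term is $O(s^{\gamma-\gamma_{ll}})$ with $\gamma_{ll}<\gamma$, so $D\to0$.

By Lemma 3(b), $G_k=R_{kk}/L_{kk}$ belongs to $\mathcal K_\gamma$, as do $L_{ij}$ and $R_{ij}$. Thus $P_{ij}+D=G_kL_{ij}-R_{ij}$ is an element of $\mathcal K_\gamma$ with limit $c$. Therefore
$$P_{ij}=c-D+O(s^\gamma).$$

If $D=O(s^\gamma)$, we have (i). Otherwise $D\in\mathcal K$ has leading term $bs^a$ with $b>0$ and $0<a<\gamma$. In that case $P_{ij}\ge0$ forces $c>0$. ∎

### Step 3: Losses at a Finite Horizon

Write $[z^u]f$ for the coefficient of $z^u$ in a power series $f$.

**Lemma 5.** *Let $\gamma\in\{0\}\cup\{1,\frac12,\dots,\eta\}$. Let $L,R\in\mathcal K$ be power series whose $u$-th coefficients are $O(\varepsilon_\gamma(u+1))$. Let $g$ be a polynomial in $s^\eta$, and let $f=gL-R$ have expansion $\sum_\beta c_\beta s^\beta$. Then*
$$\sum_{u<n}[z^u]f=\sum_{\beta<\gamma}c_\beta\,[z^{n-1}](1-z)^{\beta-1}+O(\varepsilon_\gamma(n)).$$

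We use this to obtain a finite-horizon version of (3).

**Lemma 6.** *There are $C<\infty$ and $\delta_1<1$, depending only on $H_1,\dots,H_m$, such that the following holds for every $\delta\in(\delta_1,1]$ and every $i$.*

*There are nonnegative nondecreasing sequences $q_j(n)$, for $j\ge i$, with $q_j\equiv0$ if $j=i$ or $j$ is tied with $i$. For each $T$ and each initial set, there is a number $Z$ such that every $i$-ordered policy satisfies*
$$\Big|\,U^\delta_T(\chi)-Z+\mathbb E^\chi\sum_{b:\,t_b<T}\delta^{t_b}q_{j_b}(T-t_b)\Big|\le C\delta^T. \tag{6}$$

*Proof.* Take $\delta_1$ large enough that the patient ranking applies on $(\delta_1,1)$. No implied constant below depends on $\delta$, $T$, the initial set or the policy.

**Accounting.** The index $G_i$ is bounded, so its expansion has no negative exponents. Let $g$ be the sum of its terms with exponent below 1. Put $\kappa=G_i(\delta)-g(\delta)=O(1-\delta)$, with $\kappa=0$ if $\delta=1$. Define
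$$\rho_u=[z^u]\frac{g(z)+\kappa}{1-z},\qquad F(n)=\sum_{0\le u<n}\delta^u\rho_u ,$$
so that $F(n)=0$ for $n\le0$.

Fix $j\ge i$, and write $\tau=\tau_{ij}$, $\gamma=\gamma_{ij}$ and $c=P_{ij}(1)$. For a block started with $n\ge1$ periods left, set
$$p_j(n)=F(n)-\mathbb E\Big[\sum_{t<\tau\wedge n}\delta^tr_t+\mathbf 1_{\{\tau<n\}}\delta^\tau F(n-\tau)\Big].$$
Telescoping over the blocks that start before $T$ gives
$$U^\delta_T(\chi)=Z-\mathbb E^\chi\sum_{b:\,t_b<T}\delta^{t_b}p_{j_b}(T-t_b). \tag{7}$$
Here $Z$ is the expected discounted payoff of the opening phase before $T$, plus $\mathbb E[\mathbf 1_{\{t_0<T\}}\delta^{t_0}F(T-t_0)]$. It does not depend on $\chi$.

Since $1-\mathbb Ez^\tau=(1-z)L_{ij}(z)$, the sequence
$$\rho_u-\mathbb E[\rho_{u-\tau};\tau\le u]-\mathbb E[r_u;\tau>u]$$
has generating function $(g+\kappa)L_{ij}-R_{ij}$. Let $f=gL_{ij}-R_{ij}$ and $f_u=[z^u]f$. Then
$$p_j(n)=\sum_{u<n}\delta^u\big(f_u+\kappa\Pr(\tau>u)\big). \tag{8}$$

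**Monotonicity.** We have $f-P_{ij}=O(s)L_{ij}=O(s^\gamma)$. So $f$ and $P_{ij}$ have the same terms with exponent below $\gamma$. I claim that
$$\sum_{u<n}f_u=c-B_n+E_n,\qquad E_n=O(\varepsilon_\gamma(n)), \tag{9}$$
where $B_n$ is nonincreasing, tends to zero, and is at most $c/2$.

Lemma 5 applies, by Lemma 3(c) and the bound on payoffs. In case (i) of Lemma 4 it gives (9) with $B\equiv0$. (When $\gamma=0$, the constant $c$ is absorbed in the error.)

In case (ii), the main sum in Lemma 5 tends to $c>0$. Its increments are
$$[z^n]\sum_{\beta<\gamma}c_\beta(1-z)^\beta\sim-\frac{b\,n^{-a-1}}{\Gamma(-a)} .$$
These are eventually positive, because $\Gamma(-a)<0$. From some $n_0$ on, the main sum is therefore increasing and at least $c/2$. Define $c-B_n$ to be its value at $\max(n,n_0)$. This proves (9).

Now put
$$q_j(n)=P_{ij}(\delta)-\sum_{u\ge n}\delta^u(B_u-B_{u+1}).$$
This sequence is nondecreasing. In case (i) it equals $P_{ij}(\delta)\ge0$, and so it vanishes when $j=i$ or $j$ is tied with $i$. In case (ii) it is at least $P_{ij}(\delta)-c/2$, which is nonnegative once $\delta_1$ is close enough to 1.

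**The error of one block.** We show that
$$p_j(n)-q_j(n)=O(\delta^n\varepsilon_\gamma(n)). \tag{10}$$
For $\delta=1$, this is (9). For $\delta<1$, the sum in (8) taken over all $u\ge0$ equals $P_{ij}(\delta)$. Hence
$$q_j(n)-p_j(n)=\sum_{u\ge n}\delta^u(E_{u+1}-E_u)+\kappa\sum_{u\ge n}\delta^u\Pr(\tau>u).$$
By summation by parts, the first term is at most $2\delta^n\sup_{u\ge n}|E_u|$ in absolute value. The second is $O(\delta^n\Pr(\tau\ge n))$, because $\kappa=O(1-\delta)$. This proves (10).

**The sum of the errors.** Replacing $p$ by $q$ in (7) creates an error of at most a constant times
$$\delta^T\,\mathbb E^\chi\sum_{b:\,t_b<T}\varepsilon_{\gamma_{ij_b}}(T-t_b).$$
Blocks with exponent 1 contribute at most $\sum_nn^{-1-\eta}$ to the sum, since their starting times are distinct.

For any other block, Lemma 3(c) bounds its term by a constant times the conditional probability that the block covers period $T-1$. At most one block covers that period. The expectation is therefore bounded, which gives (6). ∎

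### Step 4: Conclusion

Let $\delta>\delta_1$. Take an $i$-ordered policy $\chi$, and let $\chi'$ be given by Lemma 1. The function
$$t\mapsto\mathbf 1_{\{t<T\}}\,\delta^tq_j(T-t)$$
is nonnegative and nonincreasing, and it vanishes for $j=i$. By Lemma 1(a), the sum in (6) is pathwise no larger under $\chi'$ than under $\chi$. Hence
$$U^\delta_T(\chi)\le U^\delta_T(\chi')+2C\delta^T .$$
If $\chi$ is an index policy, the two sums are equal by Lemma 1(b). The two payoffs then differ by at most $2C\delta^T$ in either direction.

Apply this for $i=1,\dots,m-1$, and let $\bar\chi$ be any $m$-ordered policy. For every policy $\chi$ and every index policy $\chi^*$,
$$U^\delta_T(\chi)\le U^\delta_T(\bar\chi)+2mC\delta^T\le U^\delta_T(\chi^*)+4mC\delta^T .$$

For $\delta\le\delta_1$, Lemma 2 gives the bound $2\bar r\delta^T/(1-\delta_1)$. Theorem 1 follows with $K=\max\{4mC,\ 2\bar r/(1-\delta_1)\}$. ∎

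## 5. Applications

### Arbitrary Discounting

**Corollary 2.** *Let $\delta\in(0,1]$ and $1=w_0\ge w_1\ge\dots\ge0$, with $\sum_t\delta^tw_t<\infty$. For the objective $\mathbb E\sum_t\delta^tw_tr_t$, a $\delta$-index policy loses at most*
$$K\sum_{n\ge1}(w_{n-1}-w_n)\delta^n\le K .$$

*Proof.* Let $D_n=U^\delta_n(\chi)-U^\delta_n(\chi^*)\le K\delta^n$. The weighted advantage of $\chi$ before $T$ equals $\sum_{n=1}^T(w_{n-1}-w_n)D_n+w_TD_T$. Let $T\to\infty$ and use $w_T\delta^T\to0$. ∎

For $\delta<1$ and constant $w$, the loss is zero. For $\delta=1$, a single policy is within $K$ of optimal for every summable nonincreasing discount sequence with $w_0=1$. This includes deadlines, quasi-hyperbolic weights and summable hyperbolic weights.

### Unknown Deadlines

Suppose the problem ends at a random date with finite mean, independent of the arms. Conditioning on that date and applying Theorem 1 shows that a competitor who learns it in advance gains at most $K$ over the index policy.

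## 6. Extensions: Infinitely Many Types

Fershtman and Pavan allow states to record entire histories. Theorem 1 does not extend to that generality, even if the index policy is replaced by another policy.

**Proposition 1.** *There is a deterministic problem with countably many types, one-period pulls and payoffs in $\{-1,0,1\}$ in which every policy $\chi$ satisfies $V_T-U^1_T(\chi)\ge T/12$ for infinitely many $T$.*

*Proof.* Take the opt-out arm and one other arm, whose type is its number of past pulls. In stage $k=1,2,\dots$, this arm pays $-1$ for $2^k$ pulls and then $+1$ for $2^{k+1}$ pulls. Stage $k$ begins after $N=3(2^k-2)$ pulls. Their total payoff is $N/3$, and no earlier partial sum is larger.

Let $T_1=N+2^k$ and $T_2=N+3\cdot2^k$. Let $X$ be the number of stage-$k$ pulls that $\chi$ makes before $T_1$. Its payoff is at most $N/3-X$ at $T_1$, and at most $N/3+X$ at $T_2$.

The optimal values at these dates are at least $N/3$ and $N/3+2^k$. The two expected losses therefore sum to at least $2^k$. Both dates are below $6\cdot2^k$, which proves the claim. ∎

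## Conclusions

With finitely many types, bounded payoffs and exponential tails, the index policy for experimentation and search is optimal up to a constant at every date. Knowing the horizon or the discount function is worth only a bounded amount, even when discovery is critical. The proof does not quantify how this amount depends on the primitives.

## Appendix

### Proof of Lemma 1

Draw in advance the outcome of every initial arm and every descendant, together with the randomization used by $\chi$. An outcome is revealed when its arm is pulled.

If a type at most $i$ is available, $\chi'$ pulls the smallest available type. Otherwise it advances a simulation of $\chi$, using outcomes it has already seen, until $\chi$ calls for an arm that $\chi'$ has not pulled. It then pulls that arm.

This arm is available, since it is initial or its parent has been pulled. Its type therefore exceeds $i$. By then $\chi'$ has pulled every arm that $\chi$ pulled earlier. This proves (a).

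For (b), suppose $\chi$ is about to pull an arm ranked strictly lower than $i$, having pulled the set $A$. No type at most $i$ is then available to $\chi$. By induction on its pulls, $\chi'$ pulls only arms in $A$ before it reaches this arm. So it reaches the arm after pulling exactly $A$, at the same time and with the same arms available.

Every other pull by $\chi'$ is either of the smallest available type, or of a type tied with $i$ when no type at most $i$ is available. Thus $\chi'$ is an index policy. ∎

### Proof of Lemma 2

An $(i,j)$-block is a plan for type $j$. So $R_{ij}/L_{ij}\le G_j\le G_i$, which gives $P_{ij}\ge0$.

Suppose inductively that $P_{kk}=0$ for all $k<i$. Add a permanent auxiliary arm, labeled $m+1$, that pays $G_i$ in every period. At stage $k\le i$, its one-period block has loss $G_k-G_i\ge0$.

By (3) and Lemma 1(a), any policy can be replaced by an $i$-ordered policy without lowering its payoff. By (3) again, it is optimal among $i$-ordered policies to use only the auxiliary arm after the opening phase.

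Apply this to the arms produced by one pull of type $i$, treating a stop as a permanent switch to the auxiliary arm. It follows that the $(i,i)$-block maximizes $\mathbb E\sum_{t<\tau}\delta^t(r_t-G_i)$ over plans for type $i$. By (1) this supremum is zero, because the denominators lie in $[1,1/(1-\delta)]$. Hence $P_{ii}=0$.

Finally, (3) and Lemma 1 turn any policy into an $m$-ordered policy without lowering its payoff. For an index policy, they leave the payoff unchanged. ∎

### Time to Exhaust a Family

Fix a set of types. Starting from one arm, pull it and then keep pulling its available descendants with types in that set. Let $\tau$ be the total time, and let $y(z)=\mathbb Ez^\tau$, with $z^\infty=0$.

**Lemma 7.** *We have $y\in\mathcal K$. If $\tau<\infty$ almost surely, there is $\gamma\in\{1,\frac12,\dots,\eta\}$ such that $y\in\mathcal K_\gamma$ and $1-y$ is asymptotic to a positive multiple of $s^\gamma$.*

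*Proof.* Treat the first arm as an extra type that is never reproduced. Discard offspring outside the chosen set, and discard unreachable types. The generating functions satisfy
$$y_j=h_j(z,y),\qquad h_j(z,y)=\mathbb E_j\Big[z^d\prod_ky_k^{N_k}\Big].$$
By Assumption A, each $h_j$ is analytic near $(1,\mathbf 1)$.

First suppose $\tau<\infty$ almost surely, so that the same holds from every reachable type. We use induction over the communicating classes, starting with those that produce no other class.

Fix a class. Let $\gamma$ be the minimum of 1 and the exponents of the outside types it produces directly. Put $x=s^\gamma$, and let $v$ be the vector of the $1-y_j$ on the class. Then $v>0$, and $v\to0$ as $x\downarrow0$. The equations form an analytic system
$$v=bx+Mv-Q(v)+O(x^2+x|v|+|v|^3). \tag{11}$$
Here $b\ge0$ is a nonzero vector, and $Q$ is quadratic with nonnegative coefficients. The matrix $M$ of mean offspring within the class is irreducible, or is the $1\times1$ zero matrix.

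Let $\lambda$ be the Perron root of $M$. Let $\ell$ and $u$ be positive left and right eigenvectors with $\ell\cdot u=1$. Applying $\ell$ to (11) gives
$$(\ell\cdot b)x+(\lambda-1)\,\ell\cdot v=o(x+|v|).$$
This rules out $\lambda>1$.

If $\lambda<1$, the implicit function theorem makes $v$ analytic in $x$. Its leading coefficient $(I-M)^{-1}b$ is strictly positive, so the class has exponent $\gamma$.

If $\lambda=1$, then $\ell\cdot Q(u)>0$. Otherwise every arm would have at most one child in the class. The matrix $M$ would then be irreducible and substochastic with Perron root 1, hence stochastic, and the class would never be exhausted.

Write $v=\xi u+w$ with $\ell\cdot w=0$, so that $\xi>0$. The map $I-M$ is invertible on $\ell^\perp$. Projecting (11) onto $\ell^\perp$ along $u$ therefore determines $w$ as an analytic function of $(x,\xi)$, with $w=O(x+\xi^2)$. The remaining equation is
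$$(\ell\cdot b)x-(\ell\cdot Q(u))\xi^2+O(x^2+x\xi+\xi^3)=0 .$$
By the implicit function theorem, $x=\xi^2\psi(\xi)$ with $\psi$ analytic and $\psi(0)>0$. Thus $\xi$ and $v$ are analytic in $\sqrt x$, with positive leading coefficients. The class has exponent $\gamma/2$.

The exponent is halved at most $m$ times. This proves the claim when $\tau$ is almost surely finite.

In general, let $\pi_j$ be the probability that the family of type $j$ is finite. If $\pi_j=0$, then $y_j\equiv0$. Otherwise $y_j/\pi_j$ is the generating function conditional on finiteness. The conditioned family is an almost surely finite branching process, whose outcome laws are reweighted by $\pi_j^{-1}\prod_k\pi_k^{N_k}$. This preserves exponential moments, so $y_j\in\mathcal K$. ∎

### Proof of Lemma 3

We have $L_{ij}=(1-\mathbb Ez^{\tau_{ij}})/s$. Lemma 7 gives the claims about $L_{ij}$ in (a) and (b), with $\gamma_{ij}=0$ exactly when $\Pr(\tau_{ij}=\infty)>0$.

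By Assumption A, $L_{1j}$ and $R_{1j}$ are analytic at 1, so $\gamma_{1j}=1$. By (2),
$$R_{i+1,j}=R_{ij}+\frac{R_{ii}}{L_{ii}}\,(L_{i+1,j}-L_{ij}). \tag{12}$$
Induction gives $R_{ij}\in\mathcal K$, which completes (a).

For (b), suppose $\gamma=\gamma_{i+1,j}>0$. If $W_{ij}\equiv0$, the block is unchanged and the induction hypothesis applies. Otherwise $W_{ij}$ is positive and nondecreasing on $(0,1)$, so (2) implies $\gamma_{ij}\ge\gamma$ and $\gamma_{ii}\ge\gamma$. By induction, every function on the right of (12) lies in $\mathcal K_\gamma$.

For (c), we use the following Tauberian theorem (Feller, 1971, XIII.5, Theorem 5). If $a_n\ge0$ is monotone and $\sum_na_nz^n\sim cs^{-\alpha}$ with $c,\alpha>0$, then $a_n\sim cn^{\alpha-1}/\Gamma(\alpha)$. Applied to $L_{ij}$, this settles the case $\gamma_{ij}<1$.

If $\gamma_{ij}=1$, then $L_{ij}$ is analytic at 1 and has nonnegative coefficients. By Pringsheim's theorem its radius of convergence exceeds 1, so the coefficients decay exponentially.

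For (d), Lemma 2 shows that each value $G_j(\delta)$ equals $R_{ii}(\delta)/L_{ii}(\delta)$ for some labeling and some $i$. These are finitely many elements of $\mathcal K$. Near 1, any two of them are identical or nowhere equal.

The index $G_j$ is continuous, because the ratios in (1) are uniformly Lipschitz on compact subsets of $(0,1)$. So $G_j$ coincides with one of these functions near 1. ∎

### Proof of Lemma 5

Let
$$Q(z)=\frac{f(z)-\sum_{\beta<3}c_\beta s^\beta}{s}.$$
By the identity theorem, the expansion of $f$ is valid for complex $z$ in the unit disc near 1. In that region $Q$ has only exponents at least 2, so $Q$, $Q'$ and $Q''$ are bounded.

Choose a smooth periodic cutoff $\omega(\theta)$ that equals 1 near $\theta=0$ and has small support. We bound the $t$-th Fourier coefficient of $\theta\mapsto Q(re^{\mathrm i\theta})$, uniformly for $r<1$ near 1.

Two integrations by parts show that $\omega Q$ contributes $O((1+t)^{-2})$.

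The remainder has the form $(1-\omega)Q=\psi_1L+\psi_2R+\psi_3$. The functions $\psi_k$ are smooth in $\theta$, with each derivative bounded uniformly in $r$. Their Fourier coefficients are therefore $O((1+|t|)^{-4})$. Moreover,
$$\varepsilon_\gamma(u+1)\le(1+|t-u|)^2\,\varepsilon_\gamma(t+1).$$
By convolution, the remainder contributes $O(\varepsilon_\gamma(t+1))$. Letting $r\uparrow1$ gives $[z^{n-1}]Q=O(\varepsilon_\gamma(n))$.

Finally, the partial sum in the lemma is $[z^{n-1}](f/s)$. For $\gamma\le\beta<3$, the coefficient $[z^{n-1}]s^{\beta-1}$ is $O(n^{-\beta})$, and it vanishes for $n\ge2$ if $\beta=1$. All exponents are multiples of $\eta$, so these terms are $O(\varepsilon_\gamma(n))$. ∎

### Proof of Corollary 1

Use the patient labeling and an $m$-ordered policy. Let $\sigma_i$ be the first decision time at which no type at most $i$ is available, with $\sigma_0=0$. Let $\Phi_i(z)=\mathbb Ez^{\sigma_i}$. Each $\Phi_i$ is a product of functions from Lemma 7, and $\Phi_m=0$.

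Between $\sigma_{i-1}$ and $\sigma_i$, the policy runs $(i,i)$-blocks. So for $\delta$ near 1,
$$V(\delta)=\sum_t\delta^t\,\mathbb Er_t=\sum_{i=1}^mG_i(\delta)\,\frac{\Phi_{i-1}(\delta)-\Phi_i(\delta)}{1-\delta}.$$
This is the finite-type form of the payoff representation in Fershtman and Pavan's Lemma 1. It shows that $V\in\mathcal K$. Since $|V(\delta)|\le\bar r/(1-\delta)$, the first expansion follows.

Apply Lemma 5 with $\gamma=0$ and $g=0$ to $f=\sum_tz^t\,\mathbb Er_t$. For $0<a\le1$,
$$[z^{T-1}](1-z)^{-a-1}=T^a/\Gamma(1+a)+O(1).$$
This gives the second expansion for the index policy's payoff. By Theorem 1, it also holds for $V_T$. ∎
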